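\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}

\title{En-Route Delivery with Boosted Drones:\\
Optimal Fleet Size on Packed Routes and Hardness with U-Turns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider en-route truck--multi-drone delivery on a fixed polygonal route, with \(n\) deliveries and optimum fleet size \(k^\ast\). A drone is \(\sigma\)-boosted if its speed and its range are both multiplied by \(\sigma\).
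For \(c\)-packed routes with \(c\) at most polylogarithmic, including the straight line, we give a quasi-polynomial-time algorithm that serves every delivery with at most \(k^\ast\) drones that are \((1+\eps)\)-boosted. It works for every fixed \(\eps>0\) and every drone speed, and with the same boost it matches the optimum coverage of any fleet.
Without the packing condition, nothing comparable is possible, even at any fixed drone speed and on a single street with U-turns. For some \(\delta>0\), no quasi-polynomial-time algorithm can serve every delivery with \((\log n)^\delta k^\ast\) drones that are \((\log n)^\delta\)-boosted, unless NP has quasi-polynomial-time algorithms. Achieving any pair of constant factors is NP-hard.
We also show that the two guarantees of Oommen and Luo for Sequential Greedy on a straight line are exactly tight for every fleet size, when the speed is part of the input.
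\end{abstract}

\textbf{Keywords:} truck-drone delivery; resource augmentation; hardness of approximation

\section{Introduction}
\label{sec:intro}
In collaborative delivery, drones take off from a truck, carry one parcel each, and land on the truck farther along its route~\cite{MC}. The \emph{En Route} model of Krizanc et al.~\cite{KNOP} isolates the timing problem by fixing the route to be a straight line. They prove strong NP-hardness and give a greedy \(\frac12\)-approximation for one drone. Oommen and Luo~\cite{OL} pose two problems for a fleet.
\begin{itemize}\setlength{\itemsep}{1pt}
\item \textbf{Maximum coverage}: compute the largest number \(\OPT(k)\) of deliveries that \(k\) drones can serve.
\item \textbf{Minimum fleet size}: compute the least \(k^\ast\) with \(\OPT(k^\ast)=n\).
\end{itemize}
Their Sequential Greedy algorithm has ratios \(1-(k/(k+1))^k\) and \(O(1+\log(n/k^\ast))\), and they ask whether these analyses are tight. Behind this lies a broader question. Must a planner who has to serve every customer pay for a fleet that is larger than optimal by a growing factor, or can a modest reserve of speed and range replace the extra drones? We show that the answer depends on how often the truck returns to the same neighborhood.

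First, we consider \(c\)-packed routes~\cite{DHW}, on which the truck spends at most \(c\rho\) time in any disc of radius \(\rho\). The straight line is \(2\)-packed, and a unit-speed route with \(s\) straight pieces is \(2s\)-packed. If speed and range may be increased by a factor \(1+\eps\), then we lose no deliveries and need no extra drones (Theorem~\ref{thm:scheme} and Corollary~\ref{cor:fleet}). The running time is quasi-polynomial when \(c\) and \(1/\eps\) are polylogarithmic. Both the fleet size and the drone speed are part of the input.

Second, we prove that this fails badly on unrestricted routes (Theorem~\ref{thm:hard}). The only change we make to the original model is that the truck may reverse direction on its street. Suppose that one drone suffices. For every constant \(t\), it is NP-hard to find a schedule for \(t\) drones with \(t\) times the speed and range. Unless NP has quasi-polynomial-time algorithms, this remains intractable for \(t=(\log n)^\delta\). Greedy selection achieves a logarithmic fleet factor with a \((1+\eps)\) boost, so the lower bound on the fleet is tight up to the value of \(\delta\).

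Finally, one family of straight-line instances, with speed growing in \(n\), answers both tightness questions of~\cite{OL} (Proposition~\ref{prop:greedy}).

The closest work outside the en-route model is in non-preemptive scheduling. Im et al.~\cite{ILMT} combine \((1+\eps)\) speed with quasi-polynomial dynamic programming, for jobs whose lengths do not depend on their start times. Our algorithm has the same spirit, but it must also decide how long each flight is, and on which pass of the truck it takes place. For jobs with explicit lists of allowed intervals, Chuzhoy and Naor~\cite{CN} prove that minimizing the number of machines is \(\Omega(\log\log n)\)-hard to approximate, unless \(\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log\log n)})\). We borrow their idea of nesting copies of a two-prover game inside tuples of longer intervals. Deliveries, however, have no lists: they can be served whenever the truck is nearby, and boosting defeats any gadget based on an exact fit. Our reduction therefore uses piles of identical deliveries and encodes the game in the route.

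\section{Model and Preliminaries}
\label{sec:model}
The truck is at \(\gamma(s)\in\mathbb R^2\) at time \(s\ge0\). Its route consists of finitely many segments followed by a ray, each traversed at a constant positive speed of at most \(1\). The model of~\cite{KNOP,OL} is the case \(\gamma(s)=(s,0)\). There is a multiset \(D\) of \(n\) deliveries, none on the route. Drones have speed \(v>1\) and range \(R\), so they can stay airborne for time \(E=R/v\). A drone carries one parcel at a time, and handling and recharging take no time. For the computational results, the waypoints, their arrival times, and all other data are rational, and \(L\) is the input length in bits.

\paragraph{Flights.}
For a point \(z\) and times \(s\le r\), put
\[
F_z(s,r)=\lVert\gamma(s)-z\rVert+\lVert z-\gamma(r)\rVert .
\]
A \emph{flight} to \(z\) is an interval \([s,r]\) with \(F_z(s,r)=v(r-s)\) and \(r-s\le E\). As in~\cite{OL}, we assume that each delivery has at least one flight. By interval coloring, \(k\) drones can perform a collection of flights exactly when no time is interior to more than \(k\) of them.

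An interval \([s,r]\) \emph{accommodates} \(z\) at speed \(v\) if \(F_z(s,r)\le v(r-s)\) and \(r-s\le E\). Since \(F_z(s,s)>0\) for every delivery \(z\), continuity shows that such an interval contains a flight launched at \(s\).

\paragraph{Boosted drones.}
For \(\sigma\ge1\), a \emph{\(\sigma\)-boosted} drone has speed \(\sigma v\) and range \(\sigma R\). Its airborne time \(E\) is unchanged, so increasing \(\sigma\) preserves feasibility. The quantities \(\OPT(k)\) and \(k^\ast\) always refer to unboosted drones.

\begin{definition}[Packed route]
The route is \emph{\(c\)-packed} if, for every \(\rho>0\), the truck spends total time at most \(c\rho\) in each disc of radius \(\rho\).
\end{definition}
At unit speed, this is the definition of Driemel, Har-Peled, and Wenk~\cite{DHW}. Necessarily \(c\ge1\).

\section{Problem I: Maximum Coverage on Packed Routes}
\label{sec:coverage}

\begin{theorem}[Optimum coverage with a small boost]
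\label{thm:scheme}
Given an instance with a \(c\)-packed route, a fleet size \(k\ge1\), and \(0<\eps\le1\), one can deterministically find a schedule in which \(k\) drones that are \((1+\eps)\)-boosted serve at least \(\OPT(k)\) deliveries, in time
\[
\exp\bigl(O(c\,\eps^{-7}\log^4(cL/\eps))\bigr).
\]
\end{theorem}

We round the flights, describe a rounded schedule by an integer program with only local constraints, and solve the program using small separators.

\paragraph{Very fast drones.}
Suppose that \(v\ge2n/\eps\). Let \(\tau_1\le\dots\le\tau_n\) be times of closest approach to the deliveries. Each closest distance is at most \(R/2\), because each delivery has a flight. Set \(s_1=\tau_1\) and \(s_a=\max\{\tau_a,s_{a-1}+E\}\). Then \([s_a,s_a+E]\subseteq[\tau_a,\tau_a+nE]\), so the \(a\)th delivery \(z\) satisfies
\[
F_z(s_a,s_a+E)\le R+2nE\le(1+\eps)vE .
\]
One boosted drone therefore serves everything. From now on, assume \(v<2n/\eps\).

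\paragraph{Slots and bookings.}
Let \(q=\lceil14/\eps\rceil+1\) and \(g=\lfloor\log_2v\rfloor\). A \emph{slot of type \((j,m)\)}, where \(q-1\le m\le2q-1\), is an interval \([a2^j,(a+m)2^j]\) with \(a\) a nonnegative integer. We call \(j\) its level.

At level \(i\), divide time into half-open dyadic \emph{periods} of length \(2^i\), and divide the plane into half-open dyadic \emph{cells} of side \(2^i\). Write \(s_I\) for the left endpoint of a period \(I\) and \(z_C\) for the lower left corner of a cell \(C\). A \emph{booking} is a triple \((C,I,m)\), with \(C\) and \(I\) at a common level \(j+g\), such that
\begin{equation}\label{eq:booking}
m2^j\le E
\qquad\text{and}\qquad
F_{z_C}(s_I,s_I+m2^j)\le v(m+9)2^j .
\end{equation}
A delivery in \(C\), together with a slot of type \((j,m)\) that starts in \(I\), \emph{realizes} this booking.

\begin{lemma}[Rounding]\label{lem:round}
Every unboosted flight to \(z\) with duration in \([q2^j,2q2^j)\) contains a level-\(j\) slot that, together with \(z\), realizes a booking. Conversely, in every realization of a booking, the slot accommodates the delivery at speed \((1+\eps)v\).
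\end{lemma}
\begin{proof}
Put \(u=2^j\). If \(z\in C\) and \(s\in I\), where \(C\) and \(I\) have level \(j+g\), then
\begin{equation}\label{eq:error}
\bigl|F_z(s,s+mu)-F_{z_C}(s_I,s_I+mu)\bigr|
\le(2\sqrt2+2)2^{j+g}\le5vu .
\end{equation}
Given a flight of duration \(\lambda\in[qu,2qu)\), round both endpoints inward to multiples of \(u\). The result is an interval \([s,s+mu]\) with \(\lambda-2u<mu\le\lambda\le E\), so it is a slot. Moreover,
\[
F_z(s,s+mu)\le v\lambda+2u\le v(m+4)u,
\]
and \eqref{eq:error} gives \eqref{eq:booking}. Conversely, \eqref{eq:booking} and \eqref{eq:error} bound \(F_z\) in any realization by \(v(m+14)u\). This is at most \((1+\eps)vmu\), since \(m\ge14/\eps\).
\end{proof}

\paragraph{Nodes.}
Flight durations lie between \(2d/v\) and \(E\), where \(d\) is the least distance from a delivery to the route. Hence only a range \(j_0\le j\le j_1\) of \(L^{O(1)}\) slot levels is needed. At each level \(i\in[j_0,j_1+g]\), we keep the following periods and cells, and call them \emph{nodes}:
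\begin{itemize}\setlength{\itemsep}{1pt}
\item each period \(I\) such that \(\gamma(s_I)\) is within \(5qv2^i\) of a delivery;
\item each cell \(C\) that contains a delivery and has \(z_C\) within \(6q2^i\) of the route.
\end{itemize}
The \emph{position} of a node is \(\gamma(s_I)\) or \(z_C\). By the triangle inequality, the dyadic parent of a node below the top level is again a node.

If \(\gamma(s_I)\) lies in a disc of radius \(\rho\), then throughout \(I\) the truck is in the concentric disc of radius \(\rho+2^i\). Thus at most \(c(\rho/2^i+1)\) level-\(i\) periods have \(\gamma(s_I)\) in the first disc. It follows that the number \(\nu\) of nodes is \((cL/\eps)^{O(1)}\). They can be listed within the same time bound by examining each delivery, level, and piece of the route.

Each level-\(i\) cell node is within \(7q2^i\) of \(\gamma(s_I)\) for some level-\(i\) period \(I\), and each \(I\) is that close to \(O(q^2)\) cells. Consequently,
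\begin{equation}\label{eq:packing}
\text{a disc of radius \(\rho\ge2^i\) contains the positions of \(O(cq^3\rho/2^i)\) level-\(i\) nodes.}
\end{equation}
Since \(v<2^{g+1}\) and \(q\ge15\), every booking \((C,I,m)\) at level \(i\) satisfies
\begin{equation}\label{eq:near}
\lVert z_C-\gamma(s_I)\rVert\le2(m+9)2^i\le6q2^i .
\end{equation}

\paragraph{Integer program.}
All variables range over \(\{0,\dots,n\}\) and are indexed by nodes and by slot levels in \([j_0,j_1]\).
\begin{itemize}\setlength{\itemsep}{1pt}
\item \(B(C,I,m)\) is the number of times the booking \((C,I,m)\) is used.
\item \(U(C)\) counts the bookings used in \(C\) and its subcells.
\item \(P(I,j,m)\) counts the slots of type \((j,m)\) starting in \(I\). It exists when the level \(i\) of \(I\) satisfies \(j\le i\le j+g\).
\item \(H(I)\) counts the slots of level at least \(i\) that contain \(I\).
\end{itemize}
When \(j=i\), the pair \((I,m)\) determines a slot \(S(I,m)=[s_I,s_I+m2^i]\). We require \(P(I,i,m)=0\) unless all \(m\) level-\(i\) periods of this slot are nodes. We maximize \(\sum B(C,I,m)\) subject to the following constraints, in which a nonexistent variable on the right is read as zero:
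\begin{align}
U(C)&=\sum_{C'\text{ child of }C}U(C')+\sum_{I,m}B(C,I,m),
 &&U(C)\le|D\cap C|,\label{eq:U}\\
P(I,i-g,m)&=\sum_C B(C,I,m),\label{eq:B}\\
P(I,j,m)&=\sum_{I'\text{ child of }I}P(I',j,m)
 &&\text{for }i-g\le j<i,\label{eq:P}\\
H(I)&=H(\operatorname{parent}(I))
 +\sum_{\substack{I'\text{ of level }i,\ m\\ S(I',m)\supseteq I}}P(I',i,m),
 &&H(I)\le k.\label{eq:H}
\end{align}

\begin{lemma}[Schedules and counts]\label{lem:ip}
The program has a solution of value \(\OPT(k)\). Any solution of value \(a\) yields a schedule in which \(k\) drones that are \((1+\eps)\)-boosted serve \(a\) deliveries.
\end{lemma}
\begin{proof}
Round an optimal schedule by Lemma~\ref{lem:round}. During a flight of duration less than \(2q2^j\), the truck stays within \((v+1)2q2^j\le4qv2^j\) of the delivery. Hence the level-\(j\) periods of the resulting slot are nodes, and so are their ancestors. The booked cell is a node by \eqref{eq:near}. Give each variable its intended value. All constraints hold, because the deliveries are distinct and shrinking intervals does not increase their overlap.

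Conversely, take a solution. Process the cells from small to large and give each use of a booking an unassigned delivery in its cell. Constraint \eqref{eq:U} guarantees that one is available. Create \(P(I,i,m)\) copies of each slot \(S(I,m)\). By \eqref{eq:B} and \eqref{eq:P}, the number of copies of type \((j,m)\) starting in a level-\((j+g)\) period \(I\) is \(\sum_CB(C,I,m)\). Match these copies to those bookings arbitrarily. By Lemma~\ref{lem:round}, each slot contains a boosted flight to its delivery.

Finally, consider a time that lies in some slot and is not an endpoint of any period. Let \(i\) be the lowest level of a slot containing it, and let \(I\) be the level-\(i\) period containing it. Then \(I\) is a node, and by \eqref{eq:H} exactly \(H(I)\le k\) slots contain that time. Thus \(k\) drones suffice.
\end{proof}

Let \(C\) own the variable \(U(C)\), and let \(I\) own all variables indexed by \(I\). By \eqref{eq:near}, each node owns \(O(q^3+qg)\) variables. Two nodes are \emph{adjacent} if they own variables in a common constraint. Inspection of \eqref{eq:U}--\eqref{eq:H} shows that a node adjacent to a level-\(i\) node has level \(i-1\), \(i\), or \(i+1\), and that their positions are \(O(q2^i)\) apart.

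The next proof uses the random-sphere argument of Har-Peled~\cite{HP}, with scale as a third coordinate. Logarithmic separators arise in a similar way in hyperbolic geometry~\cite{KB}.

\begin{lemma}[Separators]\label{lem:sep}
There is an absolute constant \(\kappa>0\) such that every nonempty set \(W\) of nodes has a partition \(W_0,W_1,W_2\) with \(|W_0|=O(cq^4\log(2\nu))\), with \(|W_1|,|W_2|\le(1-\kappa)|W|\), and with no adjacency between \(W_1\) and \(W_2\).
\end{lemma}
\begin{proof}
Represent a level-\(i\) node at position \(z\) by \((z,2^i)\in\mathbb R^3\). Its neighbors are then at distance \(O(q2^i)\). Choose \(\kappa\) so that any ball can be covered by \(1/(2\kappa)\) balls of one quarter its radius. Take a smallest closed ball containing at least \(\kappa|W|\) nodes of \(W\), with center \(o\) and radius \(\rho\). If \(\rho=0\), then \(|W|=O(cq^3)\) by \eqref{eq:packing}, and we take \(W_0=W\).

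Otherwise, minimality implies that the ball of radius \(2\rho\) around \(o\) contains at most \(|W|/2\) nodes of \(W\). Choose \(\rho'\) uniformly in \([\rho,2\rho]\). Let \(W_2\) consist of the nodes farther than \(\rho'\) from \(o\), let \(W_0\) consist of the other nodes that have a neighbor in \(W_2\), and let \(W_1\) be the rest. Only the bound on \(|W_0|\) remains.

A level-\(i\) node belongs to \(W_0\) with probability \(O(q2^i/\rho)\), and only if it is within \(2\rho\) of \(o\). We bound the expected contribution of each level.
\begin{itemize}\setlength{\itemsep}{1pt}
\item The levels with \(2^i\le\rho/\nu\) contribute \(O(q)\) in total, as there are only \(\nu\) nodes.
\item Each of the \(O(\log(2\nu))\) levels with \(\rho/\nu<2^i\le\rho\) contributes \(O(cq^4)\), by \eqref{eq:packing}.
\item At most three levels with \(2^i>\rho\) meet the ball of radius \(2\rho\), because their heights lie in an interval of length \(4\rho\). Each contributes \(O(cq^3)\), by \eqref{eq:packing}.
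\end{itemize}
Some value of \(\rho'\) therefore gives the required bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scheme}]
We solve the program recursively. Let \(W\) be the set of nodes whose variables are to be optimized. Find a partition as in Lemma~\ref{lem:sep} by trying the sets \(W_0\) in order of size and grouping the components of \(W\setminus W_0\). Enumerate all values of the variables owned by \(W_0\), rejecting a choice if it violates a constraint whose variables are now all fixed. Each remaining constraint has its free variables entirely in \(W_1\) or entirely in \(W_2\). Since the objective is additive, the two parts can be optimized independently.

Put \(\Lambda=\log(cL/\eps)\). A call enumerates the values of \(O(cq^4\Lambda\,(q^3+qg))=O(cq^7\Lambda^2)\) variables, each with \(n+1\) possibilities, and the search for \(W_0\) fits in the same time bound. The recursion has depth \(O(\Lambda)\). The total time is thus \(\exp(O(cq^7\Lambda^4))\), and Lemma~\ref{lem:ip} supplies the schedule.
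\end{proof}

\paragraph{Tightness of Sequential Greedy.}
On the straight line, Sequential Greedy schedules one drone after another, always choosing the launchable delivery with the earliest return. Suppose that \(k\) drones can serve everything. Oommen and Luo~\cite{OL} show that a pass starting with \(a\) unserved deliveries leaves at most \(\lfloor ka/(k+1)\rfloor\). They give matching examples for \(k=2\), with \(n=9\) for coverage and \(n=5\) for fleet size. The following family makes Greedy work in reverse deadline order, in the spirit of the tight scheduling examples of Bar-Noy et al.~\cite{BGNS}.

\begin{proposition}\label{prop:greedy}
For all \(n\ge k\ge1\), there is a straight-line instance with \(v=4n^2\) and \(k^\ast=k\) on which every pass that starts with \(a\) deliveries leaves exactly \(\lfloor ka/(k+1)\rfloor\). Sequential Greedy thus uses at least \(k\ln(1+n/k)\) drones. For \(n=(k+1)^k\), its first \(k\) drones serve exactly a \(1-(k/(k+1))^k\) fraction of the deliveries.
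\end{proposition}
\begin{proof}
Set \(R=v\) and \(m_v=\frac12\sqrt{v^2-1}\). Give the \(b\)th delivery the index \(j=\lceil b/k\rceil\), and place it at \((\frac12,y_j)\), where \(y_j=m_v\sqrt{1-4(j-1)^2/v^2}\). By the window formula in~\cite[Sec.~2]{OL}, its feasible launch times are \([0,j-1]\). Flights last at most \(1\), so launching index \(j\) at time \(j-1\) uses \(k\) drones. The \(k\) deliveries of index \(1\) must all be launched at time \(0\), so \(k^\ast=k\).

A flight of duration \(\lambda\) reaches altitude at most \(\lambda m_v\), so every flight lasts more than \(1-1/n\). The \(i\)th launch of a pass therefore occurs in \((i-2,i-1]\), and it can serve exactly the indices \(j\ge i\). Greedy prefers the lowest altitude, which is the largest index. If deliveries \(1,\dots,a\) remain, the \(i\)th launch thus happens exactly when \(\lceil(a-i+1)/k\rceil\ge i\), that is, when \(i\le\lceil a/(k+1)\rceil\). Up to renaming identical deliveries, the pass leaves \(1,\dots,a'\), where \(a'=\lfloor ka/(k+1)\rfloor\).

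Since \(a'+k\ge\frac{k}{k+1}(a+k)\), at least \(k\ln(1+n/k)\) passes are needed. For \(n=(k+1)^k\), exactly \(k^k\) deliveries remain after \(k\) passes.
\end{proof}

\section{Problem II: Minimum Fleet Size}
\label{sec:minfleet}
Running the algorithm of Theorem~\ref{thm:scheme} for \(k=1,2,\dots\) until all deliveries are served gives the following.

\begin{corollary}[Optimum fleet size with a small boost]\label{cor:fleet}
On a \(c\)-packed route, one can serve every delivery with at most \(k^\ast\) drones that are \((1+\eps)\)-boosted, within the time bound of Theorem~\ref{thm:scheme}.
\end{corollary}

We now drop the packing condition. A \emph{single-street route} starts at the origin, stays on the \(x\)-axis, and has unit speed, but may make U-turns.

\begin{theorem}[Hardness with U-turns]\label{thm:hard}
There is an absolute constant \(\delta>0\) such that the following hold for single-street routes and every fixed rational speed \(v>1\).
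\begin{enumerate}\setlength{\itemsep}{1pt}
\item[\textup{(a)}] For every fixed integer \(t\ge2\), it is NP-hard to distinguish instances with \(k^\ast=1\) from instances in which \(t\) drones that are \(t\)-boosted cannot serve every delivery.
\item[\textup{(b)}] Unless NP has deterministic quasi-polynomial-time algorithms, no such algorithm always serves every delivery with at most \((\log n)^\delta k^\ast\) drones that are \((\log n)^\delta\)-boosted.
\end{enumerate}
\end{theorem}

The route is built from nested blocks, each visited \(w\) times. In a satisfiable instance, passing from a block to a child puts at most one more visit under a longer flight, so many visits always remain free. In an unsatisfiable instance, every schedule has a child for which \(4t\) visits each come under one more flight. After \(w/2\) levels, some visit lies under more than \(t\) flights.

\paragraph{A graph with a gap.}
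We use the PCP theorem~\cite{ALMSS} and parallel repetition~\cite{Raz} in their standard combined form. There is a constant \(c_0>0\) such that a 3SAT formula and an integer \(\ell\ge1\) can be transformed, in time \(N^{O(\ell)}\), into the following game, where \(N\) is polynomial in the size of the formula and at least that size. There is a simple bipartite graph on \(X\cup Y\), with \(|X|=N^\ell\), in which every vertex of \(X\) has degree \(3^\ell\). There are label sets \(A\) and \(A'\), with \(|A|=7^\ell\), and a map \(\pi_{xy}\colon A\to A'\) for each edge. A labeling \(f\) satisfies the edge \(xy\) if \(\pi_{xy}(f(x))=f(y)\). If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a \(2^{-c_0\ell}\) fraction.

Fix \(t\ge2\), put \(\omega=4t\), and choose \(\ell=\Theta(\log t)\) with \(\ell\ge\log_2t\) and \(2^{-c_0\ell}<1/(32t^2\omega^2)\). Following~\cite{FGLSS}, form the conflict graph \(G\) on \(X\times A\). Distinct vertices \((x,a)\) and \((x',a')\) are adjacent if \(x=x'\), or if \(\pi_{xy}(a)\ne\pi_{x'y}(a')\) for some common neighbor \(y\). Put
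\[
M=|X\times A|=(7N)^\ell,\qquad \alpha=7^{-\ell},\qquad \beta=\frac{\alpha}{32t^2}.
\]
Let \(G_i\) be the disjoint union of \(M^i\) copies of \(G\). It has \(M^{i+1}\) vertices.

\begin{lemma}[Gap graph]\label{lem:graph}
If the formula is satisfiable, \(G_i\) has an independent set of size \(\alpha M^{i+1}\). Otherwise, every set of at least \(\beta M^{i+1}\) vertices of \(G_i\) contains a clique of size \(\omega\).
\end{lemma}
\begin{proof}
By taking unions or averaging over the copies, it suffices to treat \(G\). A labeling \(f\) satisfying all edges gives the independent set \(\{(x,f(x)):x\in X\}\).

Suppose that \(Z\) has at least \(\beta M=|X|/(32t^2)\) vertices and no clique of size \(\omega\). Each \(x\) occurs in \(Z\) fewer than \(\omega\) times, so the set \(X'\) of those that occur has size at least \(|X|/(32t^2\omega)\). For each \(x\in X'\), choose \(f(x)\) with \((x,f(x))\in Z\). For any \(y\), its neighbors in \(X'\) project to fewer than \(\omega\) distinct labels, since otherwise \(Z\) would contain a clique of size \(\omega\). Give \(y\) the most frequent of these labels. This satisfies at least a \(1/\omega\) fraction of the edges incident with \(X'\), and hence at least a \(1/(32t^2\omega^2)\) fraction of all edges. The formula is therefore satisfiable.
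\end{proof}

\paragraph{Blocks.}
Set \(R=4v\), so that \(E=4\), and define
\[
w=\frac{\omega}{\beta},\qquad h=\frac w2,\qquad K=4t\,(wM^h)^{\omega},\qquad
\Delta=\frac1{2tK},\qquad \theta=\frac{\Delta}{80KwM^{h+1}}.
\]
Here \(w\) is an even integer, and \(w=t^{O(1)}\). The instance is a rooted tree of \emph{blocks} with levels \(0,\dots,h\). A level-\(i\) block has a \emph{base} \(o\) on the \(x\)-axis and a \emph{street} \([o,o+\theta^i]\), divided into \(2t\) equal pieces. It owns
\[
n_i=\tfrac12\,\alpha wM^{i+1}
\]
deliveries, all located at \((o,v\theta^i)\).

The truck makes \(w\) \emph{visits} to the block. A visit consists of \(M^{i+1}+1\) consecutive \emph{laps}: one for each vertex of \(G_i\), and one \emph{idle} lap. In a lap, the truck drives from \(o\) to the other end of the street and back. A lap thus consists of \(4t\) \emph{steps}, each crossing one piece. We write \((p,u,a)\) for the \(a\)th step of lap \(u\) in visit \(p\).

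If \(i<h\), the block has one child for each choice of
\begin{itemize}\setlength{\itemsep}{1pt}
\item a step number \(a\in\{1,\dots,4t\}\), and
\item pairs \((p_1,u_1),\dots,(p_\omega,u_\omega)\), where the \(p_j\) are distinct visit numbers and the \(u_j\) form a clique of size \(\omega\) in \(G_i\).
\end{itemize}
The base of this child lies in the interior of the piece crossed in step \(a\). There are at most \(K\) children, so their bases can be placed at pairwise distances of at least \(\Delta\theta^i\).

Visit \(p\) of the child is inserted into visit \(p\) of the parent, at the moment the truck reaches the child's base during step \((p,u,a)\). Here \(u=u_j\) if \(p=p_j\), and \(u\) is the idle lap if \(p\) is none of the \(p_j\). An inserted visit counts as part of the step, lap, and visit that it interrupts. Visits start and end at the base, so the route is continuous. The root has base \(0\). The whole route consists of the \(w\) visits to the root, followed by the positive \(x\)-axis.

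\begin{lemma}[Durations]\label{lem:durations}
For a level-\(i\) block, all visits to all its children together last at most \(\Delta\theta^i/10\). Each step lasts at most \(\theta^i/t\), and each lap lasts between \(2\theta^i\) and \(4\theta^i\).
\end{lemma}
\begin{proof}
Use induction from level \(h\), where there are no children. For \(i<h\), the visits to children last at most \(Kw\cdot2M^{h+1}\cdot4\theta^{i+1}=\Delta\theta^i/10\) in total. A step therefore lasts between \(\theta^i/(2t)\) and \(\theta^i/(2t)+\Delta\theta^i/10\le\theta^i/t\). A lap has \(4t\) steps.
\end{proof}

\begin{lemma}[One drone]\label{lem:yes}
If the formula is satisfiable, then \(k^\ast=1\).
\end{lemma}
\begin{proof}
A lap \([s,r]\) of a level-\(i\) block starts and ends at the base. For each delivery \(z\) of the block, we have \(F_z(s,r)=2v\theta^i\le v(r-s)\) and \(r-s\le4\). Every lap thus accommodates every delivery of its block. In particular, each delivery has a flight, whether or not the formula is satisfiable.

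Fix an independent set \(J_i\) of size \(\alpha M^{i+1}\) in each \(G_i\). We select laps from the root downward. Call a visit \emph{blocked} if it lies in a selected lap of an ancestor. We maintain the invariant that a level-\(i\) block has at most \(i\) blocked visits. Since \(i\le w/2\), we can take \(w/2\) unblocked visits and select in each of them the laps indexed by \(J_i\). This selects exactly \(n_i\) laps.

Visit \(p\) of a child is blocked only if visit \(p\) of the parent is blocked or the parent's lap containing it is selected. Idle laps are never selected, and at most one of the clique vertices \(u_1,\dots,u_\omega\) belongs to \(J_i\). The invariant therefore passes to every child.

Two distinct laps have overlapping interiors only if one contains the other and belongs to an ancestor of its block. No lap is selected in a blocked visit, so the selected laps have disjoint interiors. One drone can serve one delivery in each.
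\end{proof}

For the converse, we must control flights made at unintended times. For instance, the truck crosses a block's street in every lap of every ancestor.

\begin{lemma}[Few stray flights]\label{lem:stray}
Suppose that \(N\) exceeds a constant depending only on \(v\), and that \(t\) drones that are \(t\)-boosted serve every delivery. For each level-\(i\) block, at least \(n_i/2\) of the flights to its deliveries contain a whole step of one of its non-idle laps.
\end{lemma}
\begin{proof}
Let \(b_0,\dots,b_i\) be the path from the root to the block, and let \(o\) be the base of \(b_i\). Put
\[
\Pi=1+\sum_{j<i}2w(M^{j+1}+1)\le9wM^i .
\]
We claim that, for every \(\rho>0\), the truck spends at most \(3\Pi\rho\) time within distance \(\rho\) of \(o\) outside the visits to \(b_i\).

The final ray contributes at most \(2\rho\). Every other time in question lies, for some \(j<i\), in a visit to \(b_j\) but outside the visits to \(b_{j+1}\). Apart from inserted visits, the laps of \(b_j\) consist of \(2w(M^{j+1}+1)\) straight runs, each contributing at most \(2\rho\). It remains to count the visits to the other children of \(b_j\). By Lemma~\ref{lem:durations}, the truck stays within \(\Delta\theta^j/10\) of a child's base while visiting that child. In particular, \(o\) is that close to the base of \(b_{j+1}\), so visits to the other children stay at least \(0.8\Delta\theta^j\) away from \(o\). They last at most \(\Delta\theta^j/10\) in total, and so contribute at most \(\rho\). This proves the claim.

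Now consider flights to the deliveries of \(b_i\). Each has length at least \(2v\theta^i\) and speed \(tv\), so its duration lies in \([2\theta^i/t,\,4]\). During such a flight with duration in \([\lambda,2\lambda]\), the truck stays within \(2tv\lambda+2\lambda\le4tv\lambda\) of \(o\). At most \(t\) flights overlap. By the claim, at most
\[
\frac{t\cdot3\Pi\cdot4tv\lambda}{\lambda}=12t^2v\,\Pi
\]
flights in this duration class have interiors disjoint from the visits to \(b_i\). The number of classes needed is \(O(h\log(1/\theta))=t^{O(1)}\log M\). In addition, at most \(2wt\) flights have an endpoint of a visit to \(b_i\) in their interior, and at most \(4t^2w\) flights contain a step of an idle lap of \(b_i\).

Altogether, there are at most \(v\,t^{O(1)}M^i\log M\) exceptional flights. We have \(1/\alpha=t^{O(1)}\), \(M\ge N\), and \(M\ge t^{\log_2N}\). For large \(N\), uniformly in \(t\ge2\), the number of exceptions is therefore at most \(n_i/2\). Each remaining flight lies inside one visit to \(b_i\) and lasts at least twice as long as any step. It thus contains a whole step, and this step is not in an idle lap.
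\end{proof}

\begin{lemma}[Many drones]\label{lem:no}
If the formula is unsatisfiable and \(N\) is as in Lemma~\ref{lem:stray}, then \(t\) drones that are \(t\)-boosted cannot serve every delivery.
\end{lemma}
\begin{proof}
Suppose that they can, and consider a block of level \(i<h\). Call a step of one of its non-idle laps \emph{covered} if it lies in a flight to a delivery of this block. A step lies in at most \(t\) flights, so Lemma~\ref{lem:stray} gives at least \(n_i/(2t)\) covered steps. Hence, for some step number \(a\), the number of pairs \((p,u)\) with \((p,u,a)\) covered is at least
\[
\frac{n_i}{8t^2}=2\beta wM^{i+1}.
\]
Call a vertex \(u\) \emph{popular} if it occurs in at least \(\beta w=\omega\) of these pairs. Unpopular vertices account for at most \(\beta wM^{i+1}\) pairs, and each popular vertex accounts for at most \(w\). There are thus at least \(\beta M^{i+1}\) popular vertices. By Lemma~\ref{lem:graph}, they include a clique \(u_1,\dots,u_\omega\).

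Since each \(u_j\) is popular, we can greedily choose distinct \(p_1,\dots,p_\omega\) with every step \((p_j,u_j,a)\) covered. These choices specify a child. Each of its visits \(p_1,\dots,p_\omega\) lies inside a flight to a delivery of the parent.

Start at the root and pass to such a child \(h\) times. At each level, mark the \(\omega\) visit numbers just chosen. Some number \(p\) is marked at least \(\omega h/w=2t\) times. The \(p\)th visits of the blocks on this path are nested, so the \(p\)th visit of the last block lies inside flights to deliveries of \(2t\) different blocks. These flights are distinct, and \(t\) drones cannot perform them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The construction has at most \((K+1)^h=N^{t^{O(1)}}\) blocks. Each has \(N^{t^{O(1)}}\) deliveries and laps, and all coordinates and times can be written with \(t^{O(1)}\log N\) bits. There is therefore an absolute constant \(c_1\) such that, for large \(N\), the instance can be built in time at most \(N^{t^{c_1}}\). For fixed \(t\) this is polynomial, and Lemmas~\ref{lem:yes} and~\ref{lem:no} prove~(a).

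For~(b), take \(t=\lceil\log_2N\rceil\) and \(\delta=1/(c_1+1)\). The instance has size at most \(2^{t^{c_1+1}}\), which is quasi-polynomial in \(N\), and \((\log_2n)^\delta\le t\). If the formula is satisfiable, the supposed algorithm uses at most \(t\) drones. If it is unsatisfiable, the algorithm must use more than \(t\) drones, because its boost is at most \(t\). This decides 3SAT in quasi-polynomial time.
\end{proof}

\begin{remark}[A logarithmic upper bound]\label{rem:upper}
For fixed \(\eps\), a schedule with \(O(k^\ast\log n)\) drones that are \((1+\eps)\)-boosted can be found in polynomial time on every unit-speed route. Such a route is \(O(L)\)-packed, and we may assume \(v<2n/\eps\), so only polynomially many slots are made of nodes. List for each delivery those slots that accommodate it at speed \((1+\eps)v\). Rounding an optimal schedule shows that \(k^\ast\) drones suffice with the listed slots. Now apply earliest-finish Greedy to the lists. As in~\cite{BGNS,OL}, if a pass misses a delivery whose reference slot is \([s,r]\), then some slot of that pass ends in \((s,r]\). Each such endpoint is charged at most \(k^\ast\) times, so every pass serves at least a \(1/(k^\ast+1)\) fraction of the remaining deliveries.
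\end{remark}

\section{Conclusion and Open Problems}
\label{sec:conclusion}
On polylogarithmically packed routes, an arbitrarily small fixed reserve of speed and range lets a quasi-polynomial-time algorithm match both the optimum coverage and the optimum fleet size. With unrestricted U-turns on one street, even a factor \((\log n)^\delta\) in fleet size, speed, and range together is insufficient, unless NP has quasi-polynomial-time algorithms. On the straight line with unbounded speed, the known analyses of Sequential Greedy cannot be improved.

The boost in Corollary~\ref{cor:fleet} cannot be removed under the same assumption, since deciding \(k^\ast=1\) is NP-hard on the straight line~\cite{KNOP,OL}. We do not know whether its running time can be made polynomial for fixed \(c\) and \(\eps\), or whether extra speed alone suffices on all packed routes. The best exponent \(\delta\) for single-street routes also remains to be determined.

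\end{document}
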